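\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{inftheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\pmin}{{p_{\min}}}
\newcommand{\pmax}{{p_{\max}}}
\newcommand{\ph}{{\hat p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\bone}{\mathbf{1}}

\title{A Rounding Proof of Optimal Liquidity Provision\\ in Automated Market Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An automated market maker (AMM) may offer traders a whole schedule of quantities and prices.
Milionis, Moallemi, and Roughgarden showed that a monopolist needs only two quotes: among
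incentive-compatible AMMs that trade at most one unit, expected profit is maximized by a bid and
an ask, each a root of a virtual value function. In their model, the trader's price estimate has
a continuous positive density on a compact interval, and the market maker revises its own estimate
monotonically, to a point between its prior and the trader's report. We give a short,
self-contained proof of this theorem in the same generality. The key observation is that rounding
a buyer's report upward never lowers the market maker's profit, provided the asset is still valued
according to the original report. Once reports are rounded to a grid, the bound on profit is a
finite telescoping sum. The proof uses no payment formula, Stieltjes integral, exchange of
integrals, ironing, or extreme point theorem, and it treats regular and irregular distributions
and discontinuous update rules all at once.
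\end{abstract}

\section{Introduction}

\subsection{Market Makers and Their Quotes}

A market maker stands ready to buy and sell a risky asset. It gains from traders who have private
reasons to trade, and it loses to traders who know more than it does about the asset's value. In
a limit order book it balances these effects by choosing where to place orders. In an automated
market maker (AMM) it chooses a demand curve, which may spread liquidity over a continuum of
prices.

Milionis, Moallemi, and Roughgarden~\cite{MMR} cast this choice as a mechanism design problem with
one risk-neutral trader. Their main theorem \cite[Theorem~3.2]{MMR} says that a monopolist gains
nothing from the continuum. It is optimal to sell the full quantity at one price, buy the full
quantity at another, and decline to trade in between.

This paper proves that theorem directly from the incentive constraints. We first describe the
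argument in a case where it is already familiar, and then explain the one step that makes it
general.

\subsection{Noise Traders on a Grid and an Overview of the General Proof}

Suppose the market maker values the asset at $p_0$ and learns nothing from trades. Consider only
buyers, and suppose that their estimate $\ph$ takes finitely many values $p_0=t_0<t_1<\dots<t_n$.
Let $\Delta_i$ be the additional quantity obtained by reporting $t_{i+1}$ instead of $t_i$. If
truthful reporting is optimal, this increment costs at most $t_{i+1}$ per unit, since a trader
with estimate $t_{i+1}$ could go without it. The increment is received exactly when
$\ph\ge t_{i+1}$. Expected profit is therefore at most
\[
\sum_i \Delta_i\,(t_{i+1}-p_0)\Pr[\ph\ge t_{i+1}]\,.
\]
The weights $\Delta_i$ are non-negative and add up to at most one, so the best single ask earns
at least as much.

In the general model the estimates fill an interval, and after a report $s$ the market maker
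values the asset at an updated price $\pi(s)$. For a buyer, $\pi(s)\le s$. Now hand this buyer the
trade intended for the next grid point above $s$. The buyer preferred their own trade, so the
added quantity costs at least $s$ per unit. That quantity is worth only $\pi(s)$ per unit to the
market maker. Rounding up therefore cannot reduce profit, whatever the shape of the demand curve,
and the finite argument takes over.

We state the results informally. Both assume a continuous positive density on a compact interval
containing $p_0$, trades of at most one unit, and a non-decreasing update $\pi(s)$ that lies
between $p_0$ and $s$.

\begin{inftheorem}
For every incentive-compatible AMM and every grid of mesh $\eps$, the expected profit from buyers
is at most $\eps$ plus the expected profit of finitely many limit orders, placed on the grid, of
total size at most one. The same holds for sellers.
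\end{inftheorem}

\begin{inftheorem}[the main theorem of \cite{MMR}]
Quoting the most profitable bid and the most profitable ask is optimal among all
incentive-compatible AMMs. These two prices are roots of the lower and upper virtual value
functions.
\end{inftheorem}

The formal versions are Lemma~\ref{lem:round} and Theorem~\ref{thm:main}. The entire proof consists
of Sections~\ref{sec:ic} and \ref{sec:model}--\ref{sec:main}. Section~\ref{sec:more} recovers the
virtual welfare identity of \cite{MMR} and discusses uniqueness, and Section~\ref{sec:linear}
treats linear update rules. Neither is needed for the main theorem.

\subsection{Related Work}

\paragraph{Optimal AMMs.}
The model, the virtual value functions, and the theorem are from \cite{MMR}. The proof there
invokes Myerson's payment formula~\cite{Myerson}, exchanges two integrals, and integrates by parts
to obtain virtual welfare. It then optimizes, first for monotone virtual values and afterwards in
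general by modifying the allocation rule between consecutive roots. Curry, Fan, and
Parkes~\cite{CFP} extend the model to several assets using optimal transport duality. With a dual
certificate they rederive the one-asset optimum for uniform estimates and linear updates.

\paragraph{Posted prices.}
The optimality of a posted price against one buyer is due to Myerson~\cite{Myerson} and Riley and
Zeckhauser~\cite{RZ}. Samuelson~\cite{Samuelson} showed that a take-it-or-leave-it offer is optimal
for the uninformed party in bargaining under adverse selection. The simplest proof we know for
results of this kind views a monotone allocation rule as a mixture of posted prices; see
B\"orgers~\cite[Chapter~2]{Borgers} for the extreme point version, and Wilson~\cite{Wilson} for the
related idea of pricing each increment of quantity separately.

That argument adapts to AMMs, and we regard it as the proof to compare against. It has three steps:
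\begin{enumerate}
\item prove the payment formula $y(\ph)=\int_{p_0}^{\ph}t\,dx(t)$ for an arbitrary monotone
allocation rule $x$;
\item represent $x$ as a mixture of step functions with respect to the measure $dx$;
\item exchange integrals, to write profit as the $dx$-integral of the profits of single quotes.
\end{enumerate}
The integral in the last step also occurs midway through the calculation in \cite{MMR}. The first
two steps need some care when $x$ has jumps; see Apt and Heering~\cite{AH} for the first and Hart
and Reny~\cite[remark after Proposition~5]{HR} for the second. Lemma~\ref{lem:round} replaces all
three steps with one chain of inequalities between finite sums. Its bound is a Riemann sum for the
classical integral, but we never need to construct that integral or show that the sums converge.

\paragraph{Discrete types.}
Adding up the incentive constraints of adjacent types is standard for finite type spaces (see,
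e.g., \cite{Elkind,GH}), and the same constraints underlie the usual proof of the payment formula.
We claim no novelty for this device or for the mixture viewpoint. Our contributions are the
rounding step, which applies the finite argument directly to a continuum of types under adverse
selection, and a derivation of the root condition that needs no continuity of the update rule.

\section{Automated market makers}

We follow the framework of \cite{MMR}. Fix an interval $I=[\pmin,\pmax]$ with $\pmin<\pmax$, and
the market maker's current price $p_0\in I$. A trader reports a price $\ph\in I$, receives
$x(\ph)\in[-1,1]$ units of the risky asset, and pays $y(\ph)\in\mathbb{R}$. Negative values mean
that the trader sells and is paid. In terms of a demand curve $g$, the allocation rule is
$x(\ph)=g(p_0)-g(\ph)$. As in \cite{MMR}, reporting the current price results in no trade and no
payment:
\[
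x(p_0)=y(p_0)=0\,.
\]
We call such a pair $(x,y)$ an AMM.\footnote{In \cite{MMR}, reports range over $(0,\infty)$, and
$I$ is the support of their distribution. Restricting an incentive-compatible AMM to $I$ preserves
incentive compatibility and expected profit. Conversely, the bid-ask AMMs below remain incentive
compatible when all reports are allowed. The two formulations therefore have the same optimum.}

\subsection{Incentive compatibility}
\label{sec:ic}

\begin{definition}
An AMM is \emph{incentive compatible} (IC) if $p\,x(p)-y(p)\ge p\,x(\ph)-y(\ph)$ for all
$p,\ph\in I$.
\end{definition}

We need only the following standard restatement of the definition.

\begin{proposition}
\label{prop:ic}
In an IC AMM, any $s\le t$ in $I$ satisfy $x(s)\le x(t)$ and
\begin{equation}
\label{eq:ic}
s\,\bigl(x(t)-x(s)\bigr)\;\le\; y(t)-y(s)\;\le\; t\,\bigl(x(t)-x(s)\bigr)\,.
\end{equation}
\end{proposition}
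\begin{proof}
The left inequality says that a trader with estimate $s$ does not gain by reporting $t$, and the
right one says the reverse. Comparing the outer terms gives $x(s)\le x(t)$.
\end{proof}

In particular, $x$ and $y-\pmin\,x$ are non-decreasing, so $x$ and $y$ are bounded and integrable.

\paragraph{Example: bid-ask AMMs.}
Given a bid $p_2$ and an ask $p_1$ in $I$ with $p_2\le p_0\le p_1$, set
\begin{equation}
\label{eq:bidask}
\bigl(x^\star(\ph),\,y^\star(\ph)\bigr)=
\begin{cases}
(1,\;p_1), & p_1\le\ph\le\pmax,\\
(0,\;0), & p_2<\ph<p_1,\\
(-1,\;-p_2), & \pmin\le\ph\le p_2.
\end{cases}
\end{equation}
If a quote equals $p_0$, the single report $p_0$ still receives $(0,0)$. The three outcomes give a
trader with estimate $p$ the utilities $p-p_1$, $0$, and $p_2-p$. A truthful report selects the
largest of these, so the AMM is IC.

\section{Optimal liquidity provision via rounding}

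\subsection{Beliefs and the profit of a single quote}
\label{sec:model}

The trader's estimate $\ph$ has a continuous positive density $f$ on $I$, with distribution
function $F$. After a report $s$, the market maker values the asset at $\pi(p_0,s)$, which we
abbreviate to $\pi(s)$.

\begin{assumption}
\label{ass:pi}
The update rule $\pi$ is non-decreasing, and $\pi(s)$ lies weakly between $p_0$ and $s$ for every
$s\in I$. In particular, $\pi(p_0)=p_0$.
\end{assumption}

The further condition $\E[\pi(\ph)]=p_0$ is imposed in \cite{MMR}, but we will not need it. The
objective is the expectation of
\[
\mathrm{Profit}(\ph)=y(\ph)-\pi(\ph)\,x(\ph)\,.
\]
We write this expectation as $\Pi_u+\Pi_l$, where $\Pi_u$ is the contribution of reports above
$p_0$ and $\Pi_l$ is that of reports below $p_0$.

An ask at $t\in[p_0,\pmax]$ and a bid at $t\in[\pmin,p_0]$ earn, respectively,
\[
R_u(t)=\int_t^{\pmax}\bigl(t-\pi(s)\bigr)f(s)\,ds
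\qquad\text{and}\qquad
R_l(t)=\int_{\pmin}^{t}\bigl(\pi(s)-t\bigr)f(s)\,ds\,.
\]
Both functions are continuous, so they attain their maxima on these intervals. The virtual value
functions of \cite{MMR} are
\[
\phi_u(s)=s-\frac{1-F(s)}{f(s)}-\pi(s)
\qquad\text{and}\qquad
\phi_l(s)=\pi(s)-s-\frac{F(s)}{f(s)}\,.
\]

\paragraph{Symmetry.}
Nothing in our formulation requires prices to be positive, so we may negate them. Replace $I$ and
$p_0$ by $-I$ and $-p_0$, and replace $f(s),\pi(s),x(s),y(s)$ by $f(-s),-\pi(-s),-x(-s),y(-s)$.
This preserves utilities, profits, and Assumption~\ref{ass:pi}. The new $\Pi_u$, $R_u(-t)$, and
$\phi_u(-t)$ are the old $\Pi_l$, $R_l(t)$, and $\phi_l(t)$. It therefore suffices to argue about
reports above $p_0$.

\subsection{Bounding expected profit by finitely many limit orders}

Fix an IC AMM and a grid $p_0=t_0<t_1<\dots<t_n=\pmax$ whose steps are at most $\eps$. Put
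$\Delta_i=x(t_{i+1})-x(t_i)$ for $0\le i<n$. Then $\Delta_i\ge0$ and
$\sum_i\Delta_i=x(\pmax)\le1$.

\begin{lemma}[Rounding]
\label{lem:round}
Under the assumptions of Section~\ref{sec:model},
$\;\Pi_u\le\eps+\sum_{i}\Delta_i\,R_u(t_i)$.
\end{lemma}
\begin{proof}
Let $s\in(t_{k-1},t_k]$. Then
\begin{align*}
y(s)-\pi(s)\,x(s)
&\;\le\; y(t_k)-\pi(s)\,x(t_k)\\
&\;\le\; \sum_{i<k}\Delta_i\,\bigl(t_{i+1}-\pi(s)\bigr)\\
&\;\le\; \eps+\sum_{i}\Delta_i\,\bigl(t_i-\pi(s)\bigr)\,\bone_{s>t_i}\,.
\end{align*}
The first line holds because $y(t_k)-y(s)\ge s\,(x(t_k)-x(s))\ge\pi(s)\,(x(t_k)-x(s))$, by
Proposition~\ref{prop:ic} and $\pi(s)\le s$. The second sums the inequalities
$y(t_{i+1})-y(t_i)\le t_{i+1}\Delta_i$ from \eqref{eq:ic}, starting at $x(t_0)=y(t_0)=0$. The third
uses $t_{i+1}\le t_i+\eps$ and the fact that $i<k$ exactly when $s>t_i$. Now multiply by $f(s)$ and
integrate over $(p_0,\pmax]$.
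\end{proof}

\subsection{The optimal allocation rule and its no-trade gap}
\label{sec:main}

\begin{theorem}[{\cite[Theorem~3.2]{MMR}}]
\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, let $p_1$ be any maximizer of $R_u$ on
$[p_0,\pmax]$, and let $p_2$ be any maximizer of $R_l$ on $[\pmin,p_0]$. Then the bid-ask AMM
\eqref{eq:bidask} maximizes expected profit among all IC AMMs, and
\[
\phi_u(p_1)=\phi_l(p_2)=0\,.
\]
\end{theorem}
\begin{proof}
\emph{Optimality.} Since $R_u(p_1)\ge R_u(\pmax)=0$, Lemma~\ref{lem:round} gives
$\Pi_u\le\eps+R_u(p_1)$ for every IC AMM and every $\eps>0$. Hence $\Pi_u\le R_u(p_1)$, and by
symmetry $\Pi_l\le R_l(p_2)$. The AMM \eqref{eq:bidask} is IC and attains both bounds.

\emph{Roots.} Let $c=\pi(p_1)$, and let $S(t)=(t-c)(1-F(t))$ be the profit of an ask at $t$ when
the asset has the constant value $c$. The difference
\[
S(t)-R_u(t)=\int_t^{\pmax}\bigl(\pi(s)-c\bigr)f(s)\,ds
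\]
is largest at $t=p_1$, because the integrand is non-positive below $p_1$ and non-negative above
it. As $p_1$ also maximizes $R_u$, it maximizes the differentiable function $S$ on $[p_0,\pmax]$.
Moreover, $S'(p_1)=-f(p_1)\,\phi_u(p_1)$. Thus $\phi_u(p_1)\ge0$ if $p_1<\pmax$, and
$\phi_u(p_1)\le0$ if $p_1>p_0$. At the endpoints the missing inequality holds directly:
\[
\phi_u(\pmax)=\pmax-\pi(\pmax)\ge0\,,
\qquad
\phi_u(p_0)=-\frac{1-F(p_0)}{f(p_0)}\le0\,.
\]
So $\phi_u(p_1)=0$ in every case, and $\phi_l(p_2)=0$ by symmetry.
\end{proof}

This completes the proof of the main theorem. If $p_0$ is interior to $I$, then $\phi_u(p_0)$ and
$\phi_l(p_0)$ are negative, so $p_2<p_0<p_1$ and the no-trade gap has positive length. Assumption~\ref{ass:pi}
allows $\pi$, and hence the virtual values, to jump. The proof shows that the optimal quotes are
exact roots even then.

\subsection{Virtual welfare and uniqueness}
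\label{sec:more}

The virtual welfare identity precedes the main theorem in \cite{MMR}. We did not need it, but it
follows from reading the rounding argument in the other direction.

\begin{proposition}[{\cite[Theorem~3.1]{MMR}}]
\label{prop:vw}
Under the assumptions of Section~\ref{sec:model}, every IC AMM satisfies
\[
\E[\mathrm{Profit}(\ph)]
=\E\Bigl[\,|x(\ph)|\,\bigl(\phi_u(\ph)\,\bone_{\ph\ge p_0}+\phi_l(\ph)\,\bone_{\ph\le p_0}\bigr)\Bigr]\,.
\]
\end{proposition}
\begin{proof}
Let $\bar x(s)=\sum_i\Delta_i\bone_{s>t_i}$, which equals $x(t_k)$ on $(t_{k-1},t_k]$. On that
interval $0\le\bar x-x\le\Delta_{k-1}$, so $\int_{p_0}^{\pmax}|\bar x-x|\,ds\le\eps$. Using the
opposite sides of \eqref{eq:ic} in the proof of Lemma~\ref{lem:round} gives
\begin{align*}
y(s)-\pi(s)\,x(s)
&\ge y(t_k)-\pi(s)\,x(t_k)-\bigl(t_k-\pi(s)\bigr)\bigl(\bar x(s)-x(s)\bigr)\\
&\ge \sum_i\Delta_i\bigl(t_i-\pi(s)\bigr)\bone_{s>t_i}-(\pmax-p_0)\bigl(\bar x(s)-x(s)\bigr)\,.
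\end{align*}
Since $f$ is bounded, this and the lemma show that $\sum_i\Delta_iR_u(t_i)\to\Pi_u$ as $\eps\to0$.

Next, the derivative of $s(1-F(s))$ is $1-F(s)-sf(s)$, so $R_u(t)=\int_t^{\pmax}\phi_u f\,ds$.
Since $\phi_uf$ is bounded,
\[
\sum_i\Delta_iR_u(t_i)=\int_{p_0}^{\pmax}\bar x\,\phi_u f\,ds
\;\longrightarrow\;\int_{p_0}^{\pmax}x\,\phi_u f\,ds\,.
\]
This identifies $\Pi_u$, and $x=|x|$ above $p_0$. The formula for $\Pi_l$ follows by symmetry.
\end{proof}

Theorem~\ref{thm:main} exhibits an optimal rule. The lemma also shows that it is essentially the
only one when the best quotes are unique.

\begin{proposition}
\label{prop:unique}
In the setting of Theorem~\ref{thm:main}, suppose that $p_1$ and $p_2$ are the only maximizers of
$R_u$ and $R_l$. Then every optimal IC AMM has $x=x^\star$ on $I\setminus\{p_1,p_2\}$.
\end{proposition}
\begin{proof}
An optimal AMM has $\Pi_u=M$, where $M=R_u(p_1)\ge0$. Let $[v,w]\subseteq[p_0,\pmax]$ avoid $p_1$,
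so that $R_u\le M-\delta$ on $[v,w]$ for some $\delta>0$. Applying Lemma~\ref{lem:round} to
arbitrarily fine grids containing $v$ and $w$ gives
\[
M\le M\,x(\pmax)-\delta\,\bigl(x(w)-x(v)\bigr)\,.
\]
Hence $x(v)=x(w)$ and $M=M\,x(\pmax)$. So $x=0$ on $[p_0,p_1)$ and $x=x(\pmax)$ on $(p_1,\pmax]$.
If the latter interval is nonempty, then $M>R_u(\pmax)=0$, and so $x(\pmax)=1$. The lower side is
symmetric.
\end{proof}

Without such a hypothesis, other optimal rules can exist, even under all the assumptions of
\cite{MMR}. Let $\ph$ be uniform on $[1,9]$ and let $p_0=5$. For $s\ge5$, put
$\pi(s)=\min\{7,\max\{5,2s-9\}\}$ and $\pi(10-s)=10-\pi(s)$. Then $\phi_u$ is negative on $[5,7)$,
zero on $[7,8]$, and positive on $(8,9]$, so every ask in $[7,8]$ maximizes $R_u$. Averaging two
optimal bid-ask AMMs with asks $7$ and $8$ gives an optimal IC AMM that sells half a unit on
$[7,8)$.

\section{A special case: linear update rules}
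\label{sec:linear}

The update rule $\pi(s)=\lambda p_0+(1-\lambda)s$, with $\lambda\in[0,1]$, ranges from perfectly
informed traders at $\lambda=0$ to pure noise traders at $\lambda=1$. It is shown in
\cite[Section~4]{MMR} that the no-trade gap shrinks as $\lambda$ grows, assuming monotone virtual
values. Because Theorem~\ref{thm:main} describes the quotes as maximizers, the standard comparative
statics argument (see, e.g., \cite{Topkis}) gives weak monotonicity without that assumption.

\begin{proposition}
Let $f$ be continuous and positive on $I$, and let $0\le\lambda<\lambda'\le1$. If $(p_2,p_1)$ and
$(p_2',p_1')$ are any quotes given by Theorem~\ref{thm:main} for the linear rules with parameters
$\lambda$ and $\lambda'$, then $p_2\le p_2'\le p_1'\le p_1$.
\end{proposition}
\begin{proof}
Write $R_u(t)=A(t)+\lambda B(t)$, where
\[
A(t)=\int_t^{\pmax}(t-s)f(s)\,ds
\qquad\text{and}\qquad
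B(t)=\int_t^{\pmax}(s-p_0)f(s)\,ds\,.
\]
Optimality of $p_1$ for $\lambda$ and of $p_1'$ for $\lambda'$ gives two inequalities whose sum is
$(\lambda'-\lambda)\bigl(B(p_1')-B(p_1)\bigr)\ge0$. Since $B$ is strictly decreasing on
$[p_0,\pmax]$, we get $p_1'\le p_1$. Negating prices preserves the linear form of the rule, so
$p_2\le p_2'$ as well.
\end{proof}

\section{Conclusion and future directions}

In the model of \cite{MMR}, the optimality of a bid-ask spread rests on two facts. The market maker
is willing to supply any additional quantity that a buyer has declined, at the price that was
declined. And each increment of quantity earns no more per unit than the best single quote, up to
the mesh of the grid. Virtual values enter only at the end, as the first-order condition for that
quote.

The argument uses risk neutrality and the ordering of estimates along a line. With several assets,
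separate spreads need not be optimal~\cite{CFP}. It would be interesting to know whether rounding
along chains of reports gives useful approximation guarantees there.

\end{document}
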